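\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Concave Production-Inventory games\\ whose core has no compact linear description}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guardiola, Meca and Puerto (2020) showed that the core of a Production-Inventory game (PI-game) can have exponentially many extreme points, and inferred that it cannot be described efficiently. Counting extreme points does not decide this, since the core in their example is a cube. We prove an unconditional lower bound for all linear descriptions, with any auxiliary variables, and we do so in a case where core membership can be tested in polynomial time. For infinitely many $n$ we construct, in time polynomial in $n$, a PI-situation with $n$ players whose game is concave and has a single essential player, and whose core needs $2^{\Omega(n^{1/41})}$ inequalities in every linear extended formulation. The horizon and the unit costs are polynomially bounded and the demands are written in binary. With polynomially bounded demands we obtain the bound $n^{\Omega(\log n)}$. We also give compact formulations for a fixed horizon, and for situations in which the price of each period depends on the presence of at most one player.
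\end{abstract}

\section{Introduction}

In the Production-Inventory games (PI-games) of Guardiola et al. (2009), several firms serve their demands over a finite horizon, and a coalition produces, stores and backlogs at the lowest unit costs of its members. One core-allocation, the Owen point, is always available, but it pays nothing to the essential players, whose technology lowers the costs of their fans. A group that wants a fairer stable agreement has to search the rest of the core. With this motivation, Guardiola et al. (2020) studied the structure of that set. For games with a single essential player they generated extreme points by transferring costs to the fans. They found a game with exponentially many extreme points, and concluded that the core admits no explicit description in polynomial time.

The number of extreme points does not settle this question. The core in their example is given by efficiency and the bounds $1\leq x_j\leq n$ for $j=2,\dots,n$. Counting facets would not settle it either, because auxiliary variables, such as shadow prices or payments between players, can replace exponentially many coalitional constraints by a few inequalities. What matters to a modeller is whether the condition that $x$ is in the core can be written as part of a linear program of polynomial size. In other words, the question is whether the core has a small \emph{extended formulation}.

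When testing core membership is hard, no such formulation can be constructed efficiently unless $\mathrm{P}=\mathrm{NP}$. This is the situation for spanning tree games (Faigle et al. 1997), for flow and linear production games (Fang et al. 2002) and, as Guardiola et al. (2020) indicate, for general PI-games. For concave games this argument says nothing. Their extreme core-allocations are the marginal vectors (Edmonds 1970, Shapley 1971), core membership can be tested in polynomial time (Gr\"{o}tschel et al. 1981), and the Nucleolus can be computed in polynomial time (Faigle et al. 2001). Compact formulations are known for several structured classes. Examples are the rank functions of regular matroids (Aprile and Fiorini 2022) and, in profit form, the $k$-additive $(k-1)$-monotone games with $k\geq 3$ fixed (Grabisch and Tiwary 2026).

Unconditional lower bounds for extended formulations rest on the work of Yannakakis (1991); see Fiorini et al. (2015) and Rothvoss (2017). Rothvoss (2013) proved by counting that some matroid polytopes, and hence the cores of some concave games, need formulations of exponential size. The recent preprint arXiv:2612.35578 obtains a nearly exponential bound for an explicit family of matroids. Neither result answers the question for PI-games, where size must be measured against the table of demands and costs. There are too few short tables for the counting argument, and we know of no short table that generates those explicit matroids. Indeed, the cost of a coalition in a PI-game is only a weighted sum of shortest path lengths along a time line.

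In this paper we prove that this simple structure is enough to rule out a compact linear description. We construct concave PI-games with $n$ players, a single essential player and data of polynomial encoding length, whose cores need $2^{\Omega(n^{1/41})}$ inequalities (Theorem \ref{main}). Only the demands are large numbers. If they too must be polynomially bounded, we obtain $n^{\Omega(\log n)}$. In these games the transfers of Guardiola et al. (2020) lead from the Owen point to \emph{every} other extreme point of the core. So even a complete and efficient description of the extreme points does not yield a small linear program.

The construction has two new ingredients. We show that storage lets a PI-game evaluate an arbitrary function of a few counts of the members of a coalition. We then build a concave function that depends on just five such counts and hides an inconsistent system of parity equations. The encoding of such systems follows G\"{o}\"{o}s and Pitassi (2018) and G\"{o}\"{o}s et al. (2018). We reduce it to five counts by means of the secret sharing scheme of Shamir (1979). The final estimate uses the method of approximating rectangles by juntas, due to G\"{o}\"{o}s et al. (2016) and Kothari et al. (2017). We prove in full the version that we need.

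Section \ref{preli} collects the definitions. Section \ref{storage} shows how to generate cost functions through storage, and section \ref{family} constructs our concave games. The lower bound is proved in section \ref{lower}. Section \ref{compact} presents two classes of PI-games whose cores do have compact descriptions.

\section{Preliminaries}\label{preli}

A TU cost game $(N,c)$ consists of a set $N$ of $n$ players and a function $c:2^N\to\mathbb{R}$ with $c(\varnothing)=0$. For a cost vector $x$ we write $x_S=\sum_{i\in S}x_i$. For $\varepsilon\geq0$ let
\[
Core_\varepsilon(N,c)=\{x\in\mathbb{R}^N: x_N=c(N),\ x_S\leq c(S)+\varepsilon\text{ for all }S\subseteq N\}.
\]
The core is $Core(N,c)=Core_0(N,c)$. The game is \emph{concave} if
\[
c(S\cup\{i\})+c(S\cup\{j\})\geq c(S)+c(S\cup\{i,j\})
\]
for every coalition $S$ and all distinct $i,j\notin S$.

For a nondecreasing game $(G,\rho)$ put
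\[
P(\rho)=\{u\in\mathbb{R}^G_+:u_S\leq\rho(S)\text{ for all }S\subseteq G\}.
\]
The \emph{greedy vector} of a sequence $j_1,\dots,j_s$ of distinct players, $s\geq 0$, assigns $\rho(\{j_1,\dots,j_i\})-\rho(\{j_1,\dots,j_{i-1}\})$ to $j_i$ and zero to the players outside the sequence. If $\rho$ is concave, the extreme points of $P(\rho)$ are exactly the greedy vectors (Edmonds 1970).

An \emph{extended formulation} of a polyhedron $Q$ is a system of linear equations and inequalities in variables $(x,x')$ whose solution set projects onto $Q$. Its \emph{size} is the number of inequalities. The coefficients may be arbitrary real numbers.

\begin{lemma}[Yannakakis 1991]\label{yann}
Let $Q\neq\varnothing$ have an extended formulation of size $r$. Take finitely many points $x^z\in Q$ and finitely many inequalities $a^w\cdot x\leq b^w$ valid for $Q$. Then the matrix $(b^w-a^w\cdot x^z)_{z,w}$ is a sum of at most $r+1$ nonnegative matrices of rank one.
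\end{lemma}

\begin{proof}
By Farkas' lemma, on the solution set of the formulation $b^w-a^w\cdot x$ is a nonnegative combination of the $r$ slacks and the constant $1$. Evaluate this identity at a fixed solution projecting to each $x^z$.
\end{proof}

A \emph{PI-situation} has a set of players $N$ and periods $t=1,\dots,T$. In period $t$, player $i$ has an integer demand $d^i_t\geq0$ and nonnegative unit costs $p^i_t$, $h^i_t$ and $b^i_t$ of production, inventory and backlogging. For a nonempty coalition $S$, let $d^S_t$ be its total demand and let $p^S_t,h^S_t,b^S_t$ be the minima of the unit costs over $S$. The cheapest way to supply one unit in period $t$ costs
\[
y^*_t(S)=\min\Big\{p^S_t,\ \min_{s<t}\Big(p^S_s+\sum_{r=s}^{t-1}h^S_r\Big),\ \min_{s>t}\Big(p^S_s+\sum_{r=t}^{s-1}b^S_r\Big)\Big\}.
\]
We call this the \emph{price} of period $t$. It is nonincreasing in $S$. The associated \emph{PI-game} is $c(S)=\sum_t d^S_ty^*_t(S)$, and the \emph{Owen point} is the core-allocation $o_i=\sum_t d^i_ty^*_t(N)$ (Guardiola et al. 2009).

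A player $j\neq i$ is a \emph{fan} of $i$ if $d^j_t>0$ and $y^*_t(N\setminus\{i\})>y^*_t(N)$ for some $t$. A player who has a fan is \emph{essential}. For such a pair, the \emph{extreme function} $f_{(i,j)}$ of Guardiola et al. (2020) modifies an allocation $x$ by moving the cost $\min\{c(S)-x_S: j\in S\subseteq N\setminus\{i\}\}$ from $i$ to $j$.

Finally, we need expander graphs. There are a constant $\gamma>0$ and an infinite family of simple $3$-regular graphs, constructible in polynomial time, in which every set $U$ of at most half of the vertices is joined to its complement by at least $\gamma|U|$ edges (Ajtai 1994, Morgenstern 1994).

\section{Cost functions generated by storage}\label{storage}

Let $G$ be a set of $m$ players. For $B\subseteq G$ define the \emph{absence function}
\[
a_B(S)=\one[S\cap B=\varnothing],\qquad S\subseteq G.
\]
We say that $W:2^G\to\mathbb{Z}$ has \emph{length} at most $L$ if it is a sum of at most $L$ terms $\pm a_B$, repetitions being allowed. Bounds on lengths add under sums. They multiply under products, because $a_Ba_{B'}=a_{B\cup B'}$.

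A \emph{capped sum} is a function $\min\{\tau,a_{A_1}+\dots+a_{A_s}\}$ with an integer cap $0\leq\tau\leq s$. The next example shows how a capped sum arises as a price.

\begin{example}
Consider the following situation with three periods.
\[
\begin{tabular}{|c|c|c|c||c|c|c||c|c||c|c|}
\hline
& \multicolumn{3}{|c||}{Demand} & \multicolumn{3}{|c||}{Production} &
\multicolumn{2}{|c||}{Inventory} & \multicolumn{2}{|c|}{Backlogging} \\ \hline
P0 & 0 & 0 & 1 & 0 & 1 & 1 & 1 & 1 & 1 & 1 \\ \hline
P1 & 0 & 0 & 0 & 0 & 1 & 1 & 0 & 1 & 1 & 1 \\ \hline
P2 & 0 & 0 & 0 & 0 & 1 & 1 & 1 & 0 & 1 & 1 \\ \hline
\end{tabular}
\]
Player $0$ can pay one unit to produce in the last period, or produce for free in the first period and store the good twice. Hence $c(S\cup\{0\})=\min\{1,a_{\{1\}}(S)+a_{\{2\}}(S)\}$ for $S\subseteq\{1,2\}$.
\end{example}

Placing blocks of this kind one after another, we can generate every nondecreasing cost function that is determined by a function of small length.

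\begin{theorem}\label{repr}
Let $\rho:2^G\to\{0,\dots,H\}$ be nondecreasing, with $\rho(\varnothing)=0<\rho(G)$. Suppose that $\rho(S)=\psi(W(S))$, where $W$ has length at most $L$ and $\psi:\mathbb{Z}\to\{0,\dots,H\}$. Then there are an integer $M\geq H$ and a PI-situation with integer data on $N=G\cup\{0,*\}$ whose game satisfies
\begin{equation}\label{game}
c(S)=M|S|,\qquad c(S\cup\{0\})=Mm+\rho(S)\qquad(S\subseteq G),
\end{equation}
and vanishes on the coalitions containing $*$. Moreover:
\begin{enumerate}
\item[(i)] The horizon and the unit costs are bounded by a polynomial in $m$ and $L$, and the demands by $H$ times such a polynomial. Given the terms of $W$ and access to $\psi$, the data can be computed in time polynomial in $m$, $L$ and $\log H$.
\item[(ii)] Player $*$ is the only essential player, and all the others are fans of $*$.
\item[(iii)] If $\rho$ is concave, then $c$ is concave.
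\end{enumerate}
\end{theorem}

\begin{proof}
We first write $\rho(S)+M|G\setminus S|$ as a nonnegative combination of capped sums. After shifting $\psi$, we may assume that $W$ has no term $\pm a_\varnothing$. Write $W=W^+-W^-$, where $W^+$ and $W^-$ are sums of absence functions with at most $L$ terms in total. The function
\[
U=W^++(L+1)W^-=a_{B_1}+\dots+a_{B_R}
\]
has $1\leq R\leq L(L+1)$ terms. It determines $W^+$ and $W^-$ by division with remainder. Thus $\rho=\psi_1(U)$ for some $\psi_1:\{0,\dots,R\}\to\{0,\dots,H\}$.

Let $\phi(u)=\psi_1(u)-H(R-u)^2$. The second differences of $\phi$ lie in $[-4H,0]$, and $\phi(R)-\phi(R-1)\in[0,2H]$. Therefore $\phi(u)=\phi(0)+\sum_{\tau=1}^R\mu_\tau\min\{\tau,u\}$ with integers $0\leq\mu_\tau\leq4H$, and so
\[
\rho=\psi_1(0)+\sum_{\tau=1}^R\mu_\tau\min\{\tau,U\}+HU^2-2HRU.
\]
For nonempty $B$ we have
\[
|G\setminus S|-a_B(S)=\min\{|B|-1,|B\setminus S|\}+|G\setminus(B\cup S)|.
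\]
With $M=2HR^2$ this gives
\begin{align}
\rho(S)+M|G\setminus S|={}&\psi_1(0)+\sum_{\tau=1}^R\mu_\tau\min\{\tau,U(S)\}+HU(S)^2\nonumber\\
&+2HR\sum_{i=1}^R\Big(\min\{|B_i|-1,|B_i\setminus S|\}+|G\setminus(B_i\cup S)|\Big).\label{capped}
\end{align}
Now $1=a_\varnothing$, $|B\setminus S|=\sum_{j\in B}a_{\{j\}}(S)$, and $U^2$ is a sum of $R^2$ absence functions. A sum of $s$ absence functions is a capped sum with cap $s$. So the right side of (\ref{capped}) is a nonnegative integer combination of at most $3R+2$ capped sums, each with at most $\Lambda=\max\{R^2,m\}$ terms. We discard those with no terms.

Next we define the data of the players in $G\cup\{0\}$. All their backlogging costs are $\Lambda$. Each capped sum $\min\{\tau,a_{A_1}+\dots+a_{A_s}\}$ receives its own block of $s+1$ consecutive periods, with the following data.
\begin{itemize}
\item Production costs $0$ in the first period and $\tau$ in the others.
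\item In the $r$-th period, $r\leq s$, the inventory cost is $0$ for the members of $A_r$ and $1$ for the other players. In the last period it is $\Lambda$.
\item The only demand is that of player $0$ in the last period. It equals the coefficient of the capped sum in (\ref{capped}).
\end{itemize}
Supply from outside the block costs at least $\Lambda\geq\tau$. Hence, for the coalition $S\cup\{0\}$, the price of the last period of the block is the value of the capped sum at $S$.

After all the blocks we add one period with production cost $1$, in which every member of $G$ has demand $M$. Its price is $1$ for every coalition without $*$. Player $*$ has no demand, produces at cost $0$ in every period, and has inventory and backlogging costs $\Lambda$. Then (\ref{capped}) yields (\ref{game}), the coalitions containing $*$ pay nothing, and (i) holds.

All prices vanish for $N$ and for $N\setminus\{j\}$ when $j\neq*$, so such a player $j$ is not essential. In the coalition $N\setminus\{*\}$, the demand of a member of $G$ costs $M>0$ and that of player $0$ costs $\rho(G)>0$. This proves (ii).

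For (iii), the marginal cost of $j\in G$ equals $M$ when $0$ and $*$ are absent. It equals the marginal cost in $\rho$, which lies in $[0,M]$, when $0$ is present and $*$ is absent. It is zero when $*$ is present. So it never increases as the coalition grows. This gives the concavity inequality for every pair containing a member of $G$. For the pair $\{0,*\}$, the marginal cost of player $0$ at $S\subseteq G$ is $M|G\setminus S|+\rho(S)\geq0$, and it drops to zero when $*$ joins.
\end{proof}

For $u\in\mathbb{R}^G$, let $\hat u\in\mathbb{R}^N$ be the vector that agrees with $u$ on $G$ and has $\hat u_0=Mm$ and $\hat u_*=-Mm-u_G$.

\begin{corollary}\label{coreform}
In the game of Theorem \ref{repr}, $\hat u\in Core(N,c)$ if and only if $u\in P(\rho)$. If $\rho$ is concave, every extreme point of the core is either the Owen point or its image under a composition of extreme functions.
\end{corollary}

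\begin{proof}
Let $c'$ be the restriction of $c$ to $N\setminus\{*\}$, which is nondecreasing. Given $x_N=0$, the constraints of the coalitions containing $*$ say exactly that $x_j\geq0$ for all $j\neq*$. So deleting the coordinate $*$ identifies the core with $P(c')$. The first claim now follows from (\ref{game}), since $\rho(S)\leq M|S|$.

The Owen point is $0$, and $f_{(*,j)}$ raises $x_j$ as far as $P(c')$ allows. Suppose that $\rho$ is concave, and apply $f_{(*,j_s)}$ to the greedy vector of $j_1,\dots,j_{s-1}$. We get the greedy vector of $j_1,\dots,j_s$, because that vector is feasible and is tight on $\{j_1,\dots,j_s\}$. Hence all greedy vectors are reached.
\end{proof}

Guardiola et al. (2020) note that a reduction of Fang et al. (2002) can be adapted to show that core membership is hard. Theorem \ref{repr} gives a short proof, which covers the case of a single essential player.

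\begin{proposition}
Testing core membership for PI-games is coNP-complete, even with a single essential player and polynomially bounded integer data.
\end{proposition}

\begin{proof}
A violated constraint certifies that an allocation is not in the core. For hardness, take a graph with vertex set $G$ and an integer $1\leq s\leq m$. Let $\rho$ equal $0$ on the empty set, $s$ on the nonempty stable sets, and $m$ on all other sets. This function is nondecreasing. It is determined by $a_G+2\sum_{ij}(1-a_{\{i\}})(1-a_{\{j\}})$, where the sum is over the edges, and this expression has length $O(m^2)$. For $u=(1,\dots,1)$, Corollary \ref{coreform} shows that $\hat u$ is in the core if and only if no stable set has more than $s$ vertices.
\end{proof}

\section{A family of concave PI-games}\label{family}

Fix one of the expanders $(V,E)$ of section \ref{preli}. Put $\nu=|V|$ and $k=|V|+|E|=5\nu/2$. Let $E(v)$ be the ordered triple of edges at the vertex $v$. Choose $\beta_v\in\mathbb{F}_2$ with $\sum_v\beta_v=1$. The \emph{Tseitin equations}
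\begin{equation}\label{tseitin}
\sum_{e\in E(v)}\sigma_e=\beta_v\qquad(v\in V)
\end{equation}
have no solution $\sigma\in\mathbb{F}_2^E$, because their sum reads $0=1$.

Let $\ell\geq1$ be an integer and $\Sigma=\mathbb{F}_2^{\ell+1}$. As in Kothari et al. (2017), define $g:\Sigma\times\Sigma\to\mathbb{F}_2$ by
\[
g(a,b)=a_0+b_0+a_1b_1+\dots+a_\ell b_\ell.
\]
Let $\Theta=\mathbb{F}_2^{7\ell+4}$ and let $\mathbb{F}$ be the field with $q=2^{10\ell+8}$ elements. Since $|\Sigma^3\times\Theta|=q/2$, we can fix an injection $\iota:\Sigma^3\times\Theta\to\mathbb{F}\setminus\{0\}$.

The players are $G=\bigcup_{v\in V}G_v$, where $G_v=\{v\}\times\Sigma^{E(v)}\times\Theta\times\mathbb{F}$. Their number is
\begin{equation}\label{players}
m=\nu q^2/2=\nu\,2^{20\ell+15}.
\end{equation}

\begin{definition}[Witness]
A witness for the player $(v,\zeta,\theta,s)\in G_v$ is a triple $(\eta,\theta',r)\in\Sigma^{E(v)}\times\Theta\times\mathbb{F}$ such that
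\begin{equation}\label{witness}
\sum_{e\in E(v)}g(\zeta_e,\eta_e)=\beta_v\qquad\text{and}\qquad s=\iota(\zeta,\theta)\,r+\iota(\eta,\theta').
\end{equation}
\end{definition}

The second equation makes $s$ a share of the secret $(\eta,\theta')$ in Shamir's scheme with threshold two. As a result, \emph{two distinct members of $G_v$ have at most one common witness}. Indeed, if they have the same $(\zeta,\theta)$, then their values $s$ differ and no common witness exists. Otherwise their two equations determine $r$ and $\iota(\eta,\theta')$.

Given a coalition $S\subseteq G$, we classify each vertex $v$ according to $S_v=S\cap G_v$:
\begin{itemize}
\item $v$ is \emph{empty} if $S_v=\varnothing$.
\item $v$ is \emph{single} if $|S_v|=1$. We write $\zeta^v$ for the component $\zeta$ of its player.
\item $v$ is \emph{decoded} if $|S_v|\geq2$ and the members of $S_v$ have a common witness. We write $\eta^v$ for the component $\eta$ of this unique witness.
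\item $v$ is \emph{blocked} in the remaining case.
\end{itemize}
The cost of $S$ will depend only on the following five counts, each between $0$ and $k$.
\begin{itemize}
\item $n_0(S)$ counts the empty vertices.
\item $n_1(S)$ counts the single vertices.
\item $n_2(S)$ counts the blocked vertices, and the edges $e=uv$ with both ends decoded and $\eta^u_e\neq\eta^v_e$.
\item $n_3(S)$ counts the edges $e=uv$ with both ends single and $\zeta^u_e\neq\zeta^v_e$.
\item $n_4(S)$ counts the single vertices $v$ with $\beta_v=1$, and the edges $e=uv$ with $u$ single, $v$ decoded and $g(\zeta^u_e,\eta^v_e)=1$.
\end{itemize}

\begin{definition}[Refuted coalition]
A coalition $S\subseteq G$ is refuted if $n_2(S)>0$, or if $n_0(S)=n_3(S)=0$ and $n_4(S)$ is odd.
\end{definition}

Although this definition involves a parity, it is monotone.

\begin{lemma}\label{monotone}
Every coalition containing a refuted coalition is refuted.
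\end{lemma}

\begin{proof}
Let $S$ be refuted and $S'=S\cup\{j\}$ with $j\in G_v\setminus S$. We may assume that $n_2(S')=0$. When a player is added, a blocked vertex stays blocked, and a decoded vertex either keeps its witness or becomes blocked. Hence $n_2(S)=0$ as well. It follows that $n_0(S)=n_3(S)=0$ and that $n_4(S)$ is odd. No vertex becomes empty or single, so $n_0(S')=n_3(S')=0$. It remains to show that $n_4$ keeps its parity.

If $v$ is decoded in $S$, nothing changes. Otherwise $v$ is single in $S$ and decoded in $S'$. Let $\zeta$ belong to its player in $S$ and $\eta$ to its witness in $S'$. The contribution of $v$ to $n_4$ changes from $\beta_v$ to $0$. For an edge $e=uv$ there are two cases.
\begin{itemize}
\item If $u$ is single, then $\zeta^u_e=\zeta_e$ because $n_3(S)=0$. The contribution of $e$ changes from $0$ to $g(\zeta_e,\eta_e)$.
\item If $u$ is decoded, then $\eta^u_e=\eta_e$ because $n_2(S')=0$. The contribution of $e$ changes from $g(\zeta_e,\eta_e)$ to $0$.
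\end{itemize}
Modulo $2$ the total change is $\beta_v+\sum_{e\in E(v)}g(\zeta_e,\eta_e)$, which is zero by (\ref{witness}).
\end{proof}

Put $H=4^\nu$ and define
\[
\rho(S)=H-\chi(S),\qquad
\chi(S)=\begin{cases}0&\text{if $S$ is refuted,}\\ 2^{\,2n_0(S)+n_1(S)}&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{rho}
The function $\rho$ is nondecreasing and concave, with $\rho(\varnothing)=0$ and $\rho(G)=H$. It is determined by a function $W$ of length $O(m^9)$.
\end{proposition}

\begin{proof}
The empty coalition is not refuted and has $n_0=\nu$. In $G$ every vertex is blocked. This gives the two values of $\rho$. Since $2n_0(S)+n_1(S)=\sum_v\max\{2-|S_v|,0\}$, Lemma \ref{monotone} shows that $\chi$ is nonincreasing.

For concavity we must prove, for distinct $i,j\notin S$, that
\begin{equation}\label{super}
\chi(S\cup\{i\})+\chi(S\cup\{j\})\leq\chi(S)+\chi(S\cup\{i,j\}).
\end{equation}
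We may assume $\chi(S)>0$. If both terms on the left are smaller than $\chi(S)$, then each is at most $\chi(S)/2$, and (\ref{super}) holds. Suppose instead that $\chi(S\cup\{i\})=\chi(S)$, with $i\in G_v$. Then $v$ is decoded in $S$, and its witness is also a witness for $i$. Adding $i$ to $S\cup\{j\}$ therefore leaves the set of common witnesses at $v$ unchanged, and with it all five counts. So $\chi(S\cup\{i,j\})=\chi(S\cup\{j\})$, and (\ref{super}) is an equality.

To bound the length, let the \emph{status} of $v$ be its class, together with its player if it is single and its witness if it is decoded. The indicator functions of the statuses are as follows.
\begin{itemize}
\item For empty, it is $a_{G_v}$.
\item For single with player $j$, it is $a_{G_v\setminus\{j\}}-a_{G_v}$.
\item For decoded with a given witness, let $B\subseteq G_v$ be the set of players for which it is a witness. The indicator is $a_{G_v\setminus B}-a_{G_v}-\sum_{j\in B}(a_{G_v\setminus\{j\}}-a_{G_v})$.
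\item For blocked, it is $1$ minus the sum of all the others.
\end{itemize}
There are at most $m$ players and $m$ possible witnesses at $v$, so these functions have total length $O(m^2)$. Hence any $0$--$1$ function of the statuses of two vertices has length $O(m^4)$. Each count $n_i$ is a sum of at most $k$ such functions. Finally, $W=\sum_{i=0}^4(k+1)^in_i$ determines all five counts, and it has length $O(k^5m^4)=O(m^9)$.
\end{proof}

The terms of $W$ can be listed, and $\rho$ can be computed from $W$, in time polynomial in $m$. By Theorem \ref{repr} we obtain a concave PI-game with $m+2$ players and a single essential player. We denote it by $(N,c^{\nu,\ell})$.

\section{Linear descriptions of the core}\label{lower}

We shall apply Lemma \ref{yann} to a family of core-allocations and a family of coalitions of this game. Both are indexed by
\[
\Omega=\prod_{i\in V\cup E}\Omega_i,\qquad\text{where }\Omega_e=\Sigma\ \ (e\in E),\qquad\Omega_v=\Theta\times\mathbb{F}\ \ (v\in V).
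\]
For $z,w\in\Omega$ we write $z_v=(\theta_v,s_v)$ and $w_v=(\theta'_v,r_v)$. For $I\subseteq V\cup E$, the symbols $z_I$, $w_I$ and $\Omega_I$ denote restrictions to the coordinates in $I$.

Each $z$ selects one player $j_v(z)=(v,z_{E(v)},\theta_v,s_v)$ at every vertex. These $\nu$ players form a refuted coalition, because $\sum_v\beta_v=1$. No proper subset of them is refuted. Fix an order $v_1,\dots,v_\nu$ of $V$, and let $u^z\in P(\rho)$ be the greedy vector of $j_{v_1}(z),\dots,j_{v_\nu}(z)$. It gives player $j_v(z)$ an amount $u_v$ that does not depend on $z$. Namely, $u_{v_i}=2^{-i}H$ for $i<\nu$, and $\sum_vu_v=H$.

Each $w$ defines the coalition $S^w$ that contains, for every $v$, all the members of $G_v$ with witness $(w_{E(v)},\theta'_v,r_v)$. In $S^w$ every vertex is decoded and the five counts vanish. So $\rho(S^w)=H-1$.

Write $c=c^{\nu,\ell}$. The slack of the core-allocation $\hat u^z$ in the inequality $x_{S^w\cup\{0\}}\leq c(S^w\cup\{0\})+\frac12$ is therefore
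\begin{equation}\label{slack}
A(z,w)=\sum_{v\in V}u_v\,\one[j_v(z)\notin S^w]-\frac12\in[0,H].
\end{equation}

We will average this matrix with weights that depend on a vector $\sigma\in\mathbb{F}_2^E$. Define
\begin{align*}
\xi_e&=(-1)^{g(z_e,w_e)+\sigma_e}&&(e\in E),\\
\xi_v&=q\cdot\one\big[s_v=\iota(z_{E(v)},\theta_v)\,r_v+\iota(w_{E(v)},\theta'_v)\big]-1&&(v\in V).
\end{align*}
If $\prod_{i\in V\cup E}(1+\xi_i)\neq0$, then $g(z_e,w_e)=\sigma_e$ for all $e$, and the second equation in (\ref{witness}) holds at every vertex. In that case $A(z,w)$ equals
\begin{equation}\label{F}
F(\sigma)=\sum_{v\in V}u_v\,\one\Big[\sum_{e\in E(v)}\sigma_e\neq\beta_v\Big]-\frac12 .
\end{equation}

Let $\mathcal{J}_d$ be the cone of all sums of nonnegative functions of $\sigma$, each depending on at most $d$ coordinates. Its elements are known as conical $d$-juntas. We put $\mathcal{J}_d=\{0\}$ for $d<0$. We will show that a small formulation places $F$ very close to $\mathcal{J}_d$, and then that $F$ is not so close to it.

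\subsection{Approximation of rectangles}

All expectations below are over independent uniform coordinates of $z$ and $w$, and $\|\varphi\|_2^2=\Ex\varphi^2$. Put $\lambda=2^{-\ell/2}$.

The proof fixes coordinates in stages. A \emph{context} is a set $I_0\subseteq V\cup E$ that contains $E(v)$ whenever it contains a vertex $v$, together with fixed values of $z_{I_0}$ and $w_{I_0}$. The remaining coordinates, $K=(V\cup E)\setminus I_0$, are \emph{free}. The \emph{closure} $\bar J$ of $J\subseteq K$ consists of $J$ and the free edges incident with vertices of $J$. We call $J$ \emph{closed} if $\bar J=J$. Fixing the coordinates of a closed set gives a new context.

\begin{lemma}\label{kernel}
The following statements hold in every context and for every $\sigma$.
\begin{enumerate}
\item[(i)] If $I\subseteq K$ is closed, then $\prod_{i\in I}(1+\xi_i)$ is a nonnegative function of $z_I$, $w_I$ and $\sigma_{I\cap E}$. It has mean $1$ over $w_I$ for each $z_I$, and mean $1$ over $z_I$ for each $w_I$.
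\item[(ii)] If $J\subseteq K$, then all real functions $\varphi(z_{\bar J})$ and $\psi(w_{\bar J})$ satisfy
\[
\Big|\Ex\Big[\varphi\,\psi\prod_{i\in J}\xi_i\Big]\Big|\leq\lambda^{|\bar J|}\,\|\varphi\|_2\,\|\psi\|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The variables $s_v$ and $r_v$ occur only in the factor $1+\xi_v$. This factor has mean $1$ over $s_v$. It also has mean $1$ over $r_v$, because $\iota$ never vanishes. Once the vertex factors have been averaged out, each edge factor has mean $1$ over the bit with index $0$ of either $z_e$ or $w_e$.

(ii) For a square matrix $C$, the best constant in $|\Ex[\varphi(a)C(a,b)\psi(b)]|\leq \mathrm{const}\cdot\|\varphi\|_2\|\psi\|_2$ is its spectral norm divided by its order. Call this the normalized norm. It is multiplicative under tensor products. The matrix $\xi_e$ is the tensor product of a sign matrix of rank one and a Hadamard matrix of order $2^\ell$. So its normalized norm is $\lambda$.

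Now consider the matrix $C$ of order $q^2$ with entry $q\cdot\one[s=ar+b]-1$ in row $(a,s)$ and column $(b,r)$. Its rows correspond to lines of $\mathbb{F}^2$. Two rows whose lines share $t$ points have inner product $q^2(t-1)$. Hence $CC^{\top}$ is block diagonal, with a block $q^2(q\,\mathrm{Id}-\one\one^{\top})$ for each slope $a$, and $C$ has spectral norm $q^{3/2}$. When $z_{E(v)}$ and $w_{E(v)}$ are fixed, $\xi_v$ is a submatrix of $C$ of order $q|\Theta|$. Its normalized norm is then at most $q^{1/2}/|\Theta|=2^{-2\ell}=\lambda^4$.

Let $E_1$ be the set of free edges incident with vertices of $J$, and condition on $z_{E_1}$ and $w_{E_1}$. Up to a sign, $\prod_{i\in J}\xi_i$ becomes the tensor product of the matrices $\xi_i$ with $i\in J\setminus E_1$. Its normalized norm is at most
\[
\lambda^{4|J\cap V|+|(J\cap E)\setminus E_1|}\leq\lambda^{|\bar J|},
\]
since $|E_1|\leq3|J\cap V|$. The conditional norms of $\varphi$ and $\psi$ are independent, and their means are at most $\|\varphi\|_2$ and $\|\psi\|_2$. Averaging over $z_{E_1}$ and $w_{E_1}$ proves (ii).
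\end{proof}

In a given context, for sets $X,Y\subseteq\Omega_K$, define
\[
\Phi_{X,Y}(\sigma)=\Ex\Big[\one_X(z_K)\,\one_Y(w_K)\prod_{i\in K}(1+\xi_i)\Big].
\]
The next lemma is our version of the junta approximation of G\"{o}\"{o}s et al. (2016) and Kothari et al. (2017). As in those papers, either both sets are well spread or some coordinates are fixed. Here the factors share variables, and we need an exponentially small error at every $\sigma$.

\begin{lemma}\label{junta}
Let $0<\delta\leq1$ and suppose that $2^{\ell/2}\geq32k\delta^{-3}$. In any context, let $X,Y\subseteq\Omega_K$ have densities $\alpha_X$ and $\alpha_Y$. Then for every integer $d$ there is $\Psi\in\mathcal{J}_d$ with
\[
\|\Phi_{X,Y}-\Psi\|_\infty\leq\delta^d(\alpha_X\alpha_Y)^{1/4}.
\]
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_X\alpha_Y$ and $\kappa=16/\delta^2$, so that $\lambda\kappa\leq\delta/(2k)$. By Lemma \ref{kernel}(i), $0\leq\Phi_{X,Y}\leq\min\{\alpha_X,\alpha_Y\}\leq\alpha^{1/4}$. Thus $\Psi=0$ works if $d\leq0$ or $\alpha=0$. For the other cases we use induction on $|K|$ and, for fixed $|K|$, on $|X|+|Y|$.

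For a nonempty closed set $I\subseteq K$, let $B(I)$ be the largest of the ratios
\[
\frac{\Pr[z_K\in X\mid z_I]}{\alpha_X},\qquad\frac{\Pr[w_K\in Y\mid w_I]}{\alpha_Y},
\]
over all values of $z_I$ and $w_I$. There are two cases.

\medskip
\emph{Case 1: $B(I)\leq\kappa^{|I|}$ for every nonempty closed $I$.} This includes the case $K=\varnothing$. Expand $\Phi_{X,Y}=\sum_{J\subseteq K}\Phi_J$, where $\Phi_J=\Ex[\one_X\one_Y\prod_{i\in J}\xi_i]$. Then $\Phi_\varnothing=\alpha$, and $\Phi_J$ depends only on $\sigma_{J\cap E}$.

The function $\varphi=\Pr[z_K\in X\mid z_{\bar J}]$ has mean $\alpha_X$ and maximum at most $\kappa^{|\bar J|}\alpha_X$. So $\|\varphi\|_2\leq\kappa^{|\bar J|/2}\alpha_X$, and likewise for $Y$. Lemma \ref{kernel}(ii) gives $\|\Phi_J\|_\infty\leq(\lambda\kappa)^{|\bar J|}\alpha\leq(\delta/2k)^{|J|}\alpha$. Consequently,
\begin{equation}\label{levels}
\sum_{|J|=j}\|\Phi_J\|_\infty\leq(\delta/2)^j\alpha\qquad(j\geq1).
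\end{equation}
Take
\[
\Psi=\sum_{|J|\leq d}\Phi_J=\Big(\alpha-\sum_{1\leq|J|\leq d}\|\Phi_J\|_\infty\Big)+\sum_{1\leq|J|\leq d}\big(\Phi_J+\|\Phi_J\|_\infty\big).
\]
By (\ref{levels}) the first bracket is nonnegative, so $\Psi\in\mathcal{J}_d$. Again by (\ref{levels}), the error is at most $\delta^d\alpha\leq\delta^d\alpha^{1/4}$.

\medskip
\emph{Case 2: $B=B(I)>\kappa^s$ for some closed $I$ with $s=|I|\geq1$.} The argument uses only Lemma \ref{kernel}(i), which is symmetric in $z$ and $w$. So we may assume that $B$ is attained by $X$ at $z_I=\zeta$. Split $X$ into $X'=\{z_K\in X:z_I=\zeta\}$ and $X''=X\setminus X'$. The density of $X'$ is $\pi\alpha_X$, where $\pi=B/|\Omega_I|\in(0,1]$.

For $\eta\in\Omega_I$, extend the context by $z_I=\zeta$ and $w_I=\eta$. Let $\Phi^\eta$ be the function associated with the sections of $X$ and $Y$ in this new context. Then
\[
\Phi_{X',Y}=\frac1{|\Omega_I|}\,\Ex_\eta\Big[\Phi^\eta\prod_{i\in I}(1+\xi_i)\Big].
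\]
The two sections have densities at most $B\alpha_X$ and $B\alpha_Y$. By induction, $\Phi^\eta$ is within $\delta^{d-s}B^{1/2}\alpha^{1/4}$ of some $\Psi^\eta\in\mathcal{J}_{d-s}$. Substitute $\Psi^\eta$ for $\Phi^\eta$ in the last display. By Lemma \ref{kernel}(i), the result belongs to $\mathcal{J}_d$, and its distance from $\Phi_{X',Y}$ is at most
\[
\frac{\delta^{d-s}B^{1/2}\alpha^{1/4}}{|\Omega_I|}=\pi\,\delta^{-s}B^{-1/2}\,\delta^d\alpha^{1/4}\leq\frac\pi4\,\delta^d\alpha^{1/4}.
\]
Here we used $B^{-1/2}<(\delta/4)^s$.

Since $|X''|<|X|$, induction also approximates $\Phi_{X'',Y}$ by an element of $\mathcal{J}_d$, with error at most
\[
\delta^d\big((1-\pi)\alpha\big)^{1/4}\leq\Big(1-\frac\pi4\Big)\delta^d\alpha^{1/4}.
\]
The sum of the two approximations is the required $\Psi$.
\end{proof}

\subsection{The lower bound}

On an expander, the inconsistency of (\ref{tseitin}) cannot be detected by looking at a few variables at a time. This fact is well known; see Grigoriev (2001). We use it in the following form.

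\begin{lemma}\label{far}
If $3\leq d<\gamma\nu/2$, then $\|F-\Psi\|_\infty\geq2^{-\nu-1}$ for every $\Psi\in\mathcal{J}_d$.
\end{lemma}

\begin{proof}
Let $I\subseteq E$ with $|I|\leq d$. The graph $(V,E\setminus I)$ has a component $C_I$ with more than half of the vertices. Otherwise, adding the expansion inequalities of all its components would give $2|I|\geq\gamma\nu$.

For a vertex $x$, let $\mu^x$ be the uniform distribution on the vectors $\sigma$ that violate the equation (\ref{tseitin}) at $x$ and no other. Such vectors exist because the graph is connected. If $x,x'\in C_I$, adding the incidence vector of a path from $x$ to $x'$ that avoids $I$ maps $\mu^x$ to $\mu^{x'}$ and preserves $\sigma_I$. So the marginal $\mu_I$ of $\mu^x$ on $I$ is the same for all $x\in C_I$. If $J\subseteq I$, then $C_I\subseteq C_J$, and hence $\mu_J$ is a marginal of $\mu_I$.

Every function on $\mathbb{F}_2^E$ has a Fourier expansion $\phi=\sum_{J\subseteq E}\hat\phi(J)e_J$, where $e_J(\sigma)=\prod_{e\in J}(-1)^{\sigma_e}$. Define
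\[
\mathcal{L}(\phi)=\sum_{|J|\leq d}\hat\phi(J)\,\Ex_{\mu_J}[e_J].
\]
If $\phi$ depends only on $\sigma_I$ and $|I|\leq d$, then $\mathcal{L}(\phi)=\Ex_{\mu_I}[\phi]$. In particular $\mathcal{L}\geq0$ on $\mathcal{J}_d$. For $I=E(v)$ we have $v\notin C_I$, so the equation at $v$ holds with probability one under $\mu_I$. By (\ref{F}), $\mathcal{L}(F)=-\frac12$.

The Cauchy--Schwarz inequality and Parseval's identity give $|\mathcal{L}(\phi)|\leq2^{|E|/2}\|\phi\|_\infty\leq2^\nu\|\phi\|_\infty$. Therefore $\frac12\leq\mathcal{L}(\Psi-F)\leq2^\nu\|F-\Psi\|_\infty$.
\end{proof}

\begin{proposition}\label{bound}
Let $0<\delta\leq1$ and $2^{\ell/2}\geq32k\delta^{-3}$, and let $d$ be an integer with $3\leq d<\gamma\nu/2$. If a polyhedron $Q$ satisfies
\[
Core(N,c^{\nu,\ell})\subseteq Q\subseteq Core_{1/2}(N,c^{\nu,\ell}),
\]
then every extended formulation of $Q$ has size at least $\delta^{-d}\,2^{-3\nu-1}-1$.
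\end{proposition}

\begin{proof}
Let $r$ be the size of a formulation. The points $\hat u^z$ belong to $Q$ by Corollary \ref{coreform}, and the inequalities used in (\ref{slack}) are valid for $Q$. By Lemma \ref{yann}, $A$ is a sum of at most $r+1$ nonnegative matrices of rank one. Each has entries at most $H$, so it can be written as $H\varphi(z)\psi(w)$ with $\varphi$ and $\psi$ taking values in $[0,1]$. Decomposing $\varphi$ and $\psi$ into level sets, we see that $\varphi\psi$ is a convex combination of products $\one_X\one_Y$.

Take the context with no fixed coordinates. By (\ref{F}) and Lemma \ref{kernel}(i),
\[
F(\sigma)=\Ex\Big[A(z,w)\prod_{i\in V\cup E}(1+\xi_i)\Big].
\]
Thus $F$ is a nonnegative combination of functions $\Phi_{X,Y}$ with total weight at most $(r+1)H$. By Lemma \ref{junta}, it is within $(r+1)4^\nu\delta^d$ of an element of $\mathcal{J}_d$. Lemma \ref{far} then gives $(r+1)4^\nu\delta^d\geq2^{-\nu-1}$.
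\end{proof}

Two choices of the parameters now give our main result.

\begin{theorem}\label{main}
There are two infinite families of PI-situations with integer data that have the following properties. The member with $n$ players can be constructed in time polynomial in $n$, and its horizon and unit costs are bounded by a polynomial in $n$. Its game is concave and has a single essential player. Moreover:
\begin{enumerate}
\item[(a)] In the first family the demands have $O(n^{1/41})$ binary digits, and every extended formulation of the core has size $2^{\Omega(n^{1/41})}$.
\item[(b)] In the second family the demands are bounded by a polynomial in $n$, and every extended formulation of the core has size $n^{\Omega(\log n)}$.
\end{enumerate}
The same bounds hold for every polyhedron $Q$ with $Core(N,c)\subseteq Q\subseteq Core_{1/2}(N,c)$.
\end{theorem}

\begin{proof}
Take the games $(N,c^{\nu,\ell})$ with $\nu$ large, where $\ell$ is the least integer such that $2^{\ell/2}\geq32k\delta^{-3}$. Let $d=\lceil\gamma\nu/4\rceil$, so that $3\leq d<\gamma\nu/2$. The properties common to both families follow from Theorem \ref{repr} and Proposition \ref{rho}. These results also bound the demands by $4^\nu n^{O(1)}$.

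(a) Fix a rational constant $\delta$ with $\delta^{-\gamma/4}\geq32$. Then $2^\ell=\Theta(\nu^2)$, and (\ref{players}) gives $n=\Theta(\nu^{41})$. By Proposition \ref{bound}, the size is at least $2^{2\nu-1}-1$.

(b) Take $\delta=2^{-\nu}$. Then $6\nu\leq\ell=O(\nu)$, so $4^\nu\leq n\leq2^{O(\nu)}$ and the demands are polynomially bounded. By Proposition \ref{bound}, the size is at least $2^{\gamma\nu^2/4-3\nu-1}-1=n^{\Omega(\log n)}$.
\end{proof}

By Corollary \ref{coreform}, the Owen point and the extreme functions generate all the extreme core-allocations of these games. Part (b) also limits approximate descriptions. All coalitional costs in that family are polynomially bounded. So the core cannot be relaxed, with an error of at most $\varepsilon\max_Sc(S)$ in each coalitional constraint, by formulations of size polynomial in $n$ and $1/\varepsilon$.

\section{PI-games with a compact core}\label{compact}

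Our games have a growing horizon, and prices that depend jointly on many players. The last result shows that compact descriptions exist when the horizon is fixed, or when each price depends on one player.

\begin{proposition}
Let $(N,c)$ be a PI-game with $n$ players and $T$ periods.
\begin{enumerate}
\item[(i)] The core has an extended formulation of size at most $(2n+1)n^{3T}$.
\item[(ii)] Suppose that for each period $t$ there is a player $i(t)$ such that $y^*_t(S)$ depends only on whether $i(t)\in S$. Then the core has an extended formulation of size at most $2n(n-1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For a nonempty coalition $R$ with $|R|\leq3T$, put $\pi^R_j=\sum_td^j_ty^*_t(R)$. There are at most $n^{3T}$ such coalitions. If $S\supseteq R$, then $c(S)\leq\sum_{j\in S}\pi^R_j$. Equality holds when $R$ contains a cheapest member of $S$ for each of the $3T$ unit costs. So an efficient vector $x$ is in the core if and only if $x_S\leq\sum_{j\in S}\pi^R_j$ for all such $R$ and all $S\supseteq R$. For a fixed $R$, these inequalities amount to
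\[
\sum_{j\in R}(x_j-\pi^R_j)+\sum_{j\notin R}\max\{x_j-\pi^R_j,0\}\leq0.
\]
Replace each maximum by a new variable bounded below by its two arguments.

(ii) For $i\neq j$ let $w_{ij}=\sum_{t:\,i(t)=i}d^j_t\big(y^*_t(N\setminus\{i\})-y^*_t(N)\big)\geq0$. Then
\[
c(S)=o_S+\sum_{i\neq j}w_{ij}\,\one[i\notin S,\ j\in S].
\]
Each term of the sum is a concave game. Its core consists of the transfers of a cost between $0$ and $w_{ij}$ from $i$ to $j$. The core of a sum of concave games is the sum of their cores, since marginal vectors are additive. Hence the core is given by
\[
x_j=o_j+\sum_{i\neq j}(\tau_{ij}-\tau_{ji})\quad(j\in N),\qquad0\leq\tau_{ij}\leq w_{ij}\quad(i\neq j).
\]
\end{proof}

Part (i) may be compared with the work of Ba\"{\i}ou et al. (2022) on production-distribution games, in which markets take the place of periods. The hypothesis of part (ii) follows from the three conditions under which Guardiola et al. (2020) prove concavity and the coincidence of the Solomonic allocation with the Shapley value and the Nucleolus.

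\section{Concluding remarks}

The core of a PI-game need not have a linear description of polynomial size. This holds without any complexity assumption, for concave games with a single essential player whose extreme points are all known. Optimizing over the core of a concave PI-game remains possible in polynomial time, but no family of compact linear programs describes all these cores.

Several questions remain. We have not tried to optimize the exponent $1/41$, and our proof does not cover semidefinite formulations. The exponential bound uses demands of exponential magnitude, and we do not know whether concave PI-games with polynomially bounded data always have formulations of quasi-polynomial size. Finally, the construction relies on storage. We do not know whether the core of a concave PI-game has a compact formulation when every demand is produced in its own period.

\end{document}
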